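# INFERIOR STRATEGIES, CURVATURE AND THE CONVERGENCE RATE OF THE AVERAGED SUBGRADIENT METHOD FOR NASH EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butnariu and Resmerita proved that their averaged subgradient method converges to a Nash equilibrium in convex constant sum games. We study its speed when the payoffs are pairwise bilinear and the constraints satisfy Slater's condition. In a finite game, every run converges either geometrically or with the exact order $k^{-1/d}$, where $d$ is the number of pure strategies that are not best replies to the limit. If the constraints are affine, the equilibrium is unique and not pure, and $d\ge1$, then the slow order occurs for almost every initial point, for every continuous positive weight function. On semialgebraic strategy sets we find the order of the slowest runs for almost every game. Finally, we allow arbitrary integration measures chosen independently of the game. For $n$ players whose strategy sets are balls of dimension at least two and total dimension $m$, no such choice improves on the worst-case order $k^{-1/(m-n+2)}$. An explicit measure guarantees this order for almost every game on arbitrary convex bodies.

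*Keywords:* Nash equilibrium, Constant sum game, Averaged projections, Rate of convergence, Lower bound.

*Mathematics Subject Classifications 2020:* 90C25, 90C34, 91A10, 65K15

## 1. Introduction

We study how fast Nash equilibria can be computed by the *averaged subgradient method for equilibria* (ASME) of Butnariu and Resmerita [5]. The method represents the equilibrium problem by one convex inequality for each strategy profile, and averages outer projections by means of a weight function $\varphi$. Theorem 2 of [5] proves convergence but gives no rate. For the companion optimization method, Section 4 of [5] reports apparently geometric convergence and asks about the effect of approximating the integrals. We determine how far the theorem on ASME can be strengthened in these directions.

Our games have $n\ge2$ players and satisfy two conditions.

(i) Each strategy set $W_i\subset\mathbb R^{m_i}$ is compact and is defined by finitely many inequalities with real-valued convex functions, all of which hold strictly at some point. We write
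$$W=\prod_i W_i=\{z\in\mathbb R^m: g_j(z)\le0,\ j\in M\}.$$

(ii) The payoffs have a constant sum and are *pairwise bilinear*:
$$F_i(z)=\Big\langle z_i,\ b_i+\sum_{l\ne i}A_{il}z_l\Big\rangle+h_i(z_{-i}),$$
where $h_i$ is an affine function of the opponents' strategies.

These games have equilibria [12] and satisfy the hypotheses of [5]. They include the mixed extensions of all finite games covered by [5], because a convex multiaffine function is affine.

The constant sum condition makes the block matrix $A=(A_{il})$, with $A_{ii}=0$, skew-symmetric. Any $b\in\mathbb R^m$ can occur. The phrase *almost every game* refers to Lebesgue almost every $b$, with $W$ and $A$ fixed. Put $u(z)=b+Az$. The Nikaido–Isoda function is
$$F(y,z)=\langle u(z),y-z\rangle=\langle u(y),y-z\rangle, \tag{1.1}$$
and the equilibria form the convex set $Z=\{z\in W:F(y,z)\le0\text{ for all }y\in W\}$.

For $z^*\in Z$, let $Y$ be the set of best replies to $z^*$, that is, the face of $W$ on which $\langle u(z^*),\cdot\rangle$ is maximal. Let $N_W(z^*)$ be the normal cone. The rate is governed by the integers
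$$d=m-\dim Y,\qquad a=\dim N_W(z^*). \tag{1.2}$$
In a finite game, $d$ counts the pure strategies that are strictly inferior against $z^*$, and $a$ counts those that $z^*$ does not use.

In Section 2 we prove that on polytopes each run is either geometric or has the exact order $k^{-1/d}$. When the constraints are affine, the equilibrium is unique and $d\ge1$, the initial points of the geometric runs form a set of dimension at most $a$. In Section 3 we treat almost every game on semialgebraic strategy sets. There the slowest runs have order $k^{-1/d}$ if $a=d\ge1$, and $k^{-1/(a+d+2)}$ if $a<d$, which is the case where curvature is present. These conclusions hold even if $\varphi$ is fitted to the game. Section 4 deals with other integration rules and with integration errors.

We know of no earlier rate specific to ASME. Its closest relatives are the averaged and random projection methods for infinitely many constraints. Necoara, Richtárik and Patrascu [11] prove geometric convergence under linear regularity. Renegar and Zhou [14] bound the time needed to approximately satisfy most constraints, and obtain distance bounds when a fixed proportion of the constraints detects every nonsolution. Both regularity hypotheses fail in the slow games studied here. Hölder regularity yields sublinear upper bounds [3], and exact orders are known for alternating projections between certain semialgebraic sets and subspaces [13]. In contrast with ASME, the extragradient method converges geometrically in all our games on polytopes [16].

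Several of our tools are borrowed. The passage from an error bound to an upper rate is standard [3]. The alternative between fast and slow trajectories is familiar for degenerate evolution equations [9], and our bound on the set of fast runs follows the idea of a strong stable manifold. The genericity argument uses Robinson's normal map [15] in the spirit of [6]. The measure in Section 4 is suggested by Dudley's approximation of convex bodies [7].

## 2. Rate analysis of the averaged subgradient method on polytopes

For $y\in W$, let $P_y$ be the metric projection onto $H_y=\{z:F(y,z)\le0\}$. By (1.1), $H_y$ is a half-space, or all of $\mathbb R^m$ if $u(y)=0$. For our games ASME takes the following form.

**Step 0.** Fix $z^0\in\mathbb R^m$, positive weights $p_j$ with sum one, and a continuous function $\varphi>0$. Let $\xi$ be the probability measure on $W$ with density proportional to $\varphi$.

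**Step $(k+1)$.** If $g_j(z^k)>0$, take $\gamma\in\partial g_j(z^k)$ and put $q^{k,j}=z^k-g_j(z^k)\gamma/\|\gamma\|^2$. Otherwise put $q^{k,j}=z^k$. Set
$$z^{k+1}=\frac12\sum_{j\in M}p_jq^{k,j}+\frac12\int_WP_yz^k\,d\xi(y). \tag{2.1}$$

We call such a sequence a *run*. By [5, Theorem 2], it converges to some $z^*\in Z$. The run is *geometric* if $\|z^k-z^*\|=O(q^k)$ for some $q<1$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes bounds in both directions up to such constants.

**Theorem 1.** *Assume (i) and (ii), and let $W$ be a polytope.*

(a) *Let a run converge to $z^*$, and define $d$ by (1.2). If $d=0$, the run is geometric. If $d\ge1$, either it is geometric or*
$$\|z^k-z^*\|\asymp k^{-1/d}. \tag{2.2}$$

(b) *Suppose also that the $g_j$ are affine, $Z=\{z^*\}$ and $d\ge1$. Then the initial points for which (2.2) holds form a nonempty open set whose complement has Hausdorff dimension at most $a$. In particular, if $z^*$ is not a vertex of $W$, then (2.2) holds for almost every $z^0$.*

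**Proof:** We begin with three claims which do not require $W$ to be a polytope. Let $\pi$ be the metric projection onto $W$, and define
$$\Psi(z)=\int_W\operatorname{dist}(z,H_y)^2d\xi(y),\qquad E(z)=\operatorname{dist}(z,W)^2+\Psi(z),$$
$$G(z)=\max_{y\in W}F(y,z).$$
When $u(y)\neq0$, we have $\operatorname{dist}(z,H_y)=F(y,z)_+/\|u(y)\|$. The triangle inequality gives
$$\Psi(\pi z)\le2E(z). \tag{2.3}$$

**Claim 1.** For every bounded set there is $\kappa\in(0,1/4]$ such that, whenever $z^k$ lies in that set and $\zeta\in W$,
$$\|z^{k+1}-\zeta\|^2\le\|z^k-\zeta\|^2-\kappa E(z^k)+\Psi(\zeta). \tag{2.4}$$
This holds with any probability measure on $W$ in place of $\xi$.

Write $\delta=\operatorname{dist}(z^k,H_y)$ and $\delta'=\operatorname{dist}(\zeta,H_y)$. Expanding the square, we get
$$\|P_yz^k-\zeta\|^2-\|z^k-\zeta\|^2\le-\delta^2+2\delta\delta'\le-\tfrac12\delta^2+2\delta'^2.$$
For a violated constraint, $q^{k,j}$ is the projection of $z^k$ onto a half-space containing $W$. Hence, for every $j$,
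$$\|q^{k,j}-\zeta\|^2-\|z^k-\zeta\|^2\le-\|q^{k,j}-z^k\|^2.$$
Convexity along the segment from $z^k$ to a Slater point gives $\max_jg_j(z^k)_+\ge c\operatorname{dist}(z^k,W)$. Since subgradients are bounded on bounded sets, $\max_j\|q^{k,j}-z^k\|\ge c\operatorname{dist}(z^k,W)$. Jensen's inequality applied to (2.1) now proves Claim 1.

Taking $\zeta\in Z$ in (2.4) shows that the distance to each equilibrium is nonincreasing. With $e_k=\operatorname{dist}(z^k,Z)$, it follows that
$$e_{k+1}^2\le e_k^2-\kappa E(z^k),\qquad \|z^l-z^k\|\le2e_k\quad(l\ge k). \tag{2.5}$$
Suppose that $E(z^k)\ge ce_k^{2+D}$ for all large $k$. If $D>0$, then $e_{k+1}^{-D}\ge e_k^{-D}+c\kappa D/2$ unless $e_{k+1}=0$. Therefore
$$E(z^k)\ge ce_k^{2+D}\text{ for large }k\quad\Longrightarrow\quad \Big\|z^k-\lim_lz^l\Big\|=O(k^{-1/D}). \tag{2.6}$$
For $D=0$ the conclusion is geometric convergence.

The next claim is the source of the lower bounds. It describes a region to which a run must keep returning and in which it advances slowly.

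**Claim 2.** Let $z^*\in Z$, $0\le D'<D$ and $\Sigma\subset W$, and put
$$U=\{z:\operatorname{dist}(z,\Sigma)<\tfrac14\|z-z^*\|\}.$$
Suppose that $\Psi(\zeta)\le C\|\zeta-z^*\|^{2+D}$ on $\Sigma$, and that $E(z)\ge c\|z-z^*\|^{2+D'}$ for all $z\notin U$ near $z^*$. Then there is $\rho>0$ such that every run entering $U\cap B(z^*,\rho)$ satisfies
$$\liminf_{k\to\infty}k^{1/D}\|z^k-z^*\|>0.$$

Put $r_k=\|z^k-z^*\|$. Suppose that $z^l\in U$ and $r:=r_l<\rho$. Choose $\zeta\in\Sigma$ with $\|z^l-\zeta\|<r/4$. Then $\Psi(\zeta)\le C_1r^{2+D}$. Let $J=\lfloor r^{-D}/(16C_1)\rfloor$, which is positive if $\rho$ is small. Summing (2.4) gives
$$\|z^k-\zeta\|^2+\kappa\sum_{j=l}^{k-1}E(z^j)\le\frac{r^2}{16}+\frac{r^2}8<\frac{r^2}4\qquad(l\le k\le l+2J).$$
Since $\|\zeta-z^*\|>3r/4$, we have $r/4\le r_k\le r$ throughout this range. Moreover, some index $l'\in[l+J,l+2J)$ satisfies
$$E(z^{l'})\le\frac{r^2}{4\kappa J}\le Cr^{2+D}.$$
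As $D'<D$, this forces $z^{l'}\in U$ when $\rho$ is small.

Repeating the argument produces indices $l_0<l_1<\cdots$ with
$$l_{s+1}-l_s\ge c\,r_{l_s}^{-D},\qquad r_{l_{s+1}}\ge r_{l_s}/4.$$
If $l_{s+1}\le k<l_{s+2}$, then $r_k\ge r_{l_s}/16$ and $k\ge c\,r_{l_s}^{-D}\ge c(16r_k)^{-D}$. This proves Claim 2.

**Claim 3.** Let $z\in W$, $G(z)>0$ and $\Lambda\ge0$. If $F(\cdot,z)\ge-\Lambda G(z)$ on a measurable set $K\subset W$, then
$$\Psi(z)\ge c(1+\Lambda)^{-m}G(z)^2\operatorname{vol}K.$$

Let $\bar y$ maximize the affine function $F(\cdot,z)$ over $W$, and put $\lambda=1/(2+2\Lambda)$. On $(1-\lambda)\bar y+\lambda K$ this function is at least $G(z)/2$. The claim follows because, on $W$, $u$ is bounded and $\varphi$ is bounded away from zero.

For a given equilibrium $z^*$, put
$$\sigma(y)=-F(y,z^*)=\langle u(z^*),z^*-y\rangle,\qquad K_t=\{y\in W:\sigma(y)\le t\}.$$
Then $\sigma\ge0$ on $W$, $K_0=Y$, and
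$$F(y,z)=-\sigma(y)-\langle u(y),z-z^*\rangle. \tag{2.7}$$

From now on $W$ is a polytope. Hoffman's theorem [10] says that the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. It gives
$$\operatorname{dist}(y,Y)\le C\sigma(y),\qquad \operatorname{dist}(y,Z)\le CG(y)\qquad(y\in W). \tag{2.8}$$
For the second inequality, note that the maximum defining $G$ may be taken over the vertices of $W$. The first inequality and the inclusion $(1-ct)Y+ctW\subset K_t$ show that $\operatorname{vol}K_t\asymp t^d$ for small $t$.

**Claim 4.** Write $r=\|z-z^*\|$. Then $\Psi(z)\le Cr^{2+d}$. If $r$ is small and $r\le2\operatorname{dist}(z,Z)$, then $E(z)\ge cr^{2+d}$.

By (2.7), and because $z^*\in H_y$,
$$\{y\in W:z\notin H_y\}\subset K_{Cr},\qquad \operatorname{dist}(z,H_y)\le r. \tag{2.9}$$
This proves the first assertion. The second is clear if $\operatorname{dist}(z,W)\ge r/4$. Otherwise $\zeta=\pi z$ satisfies $\operatorname{dist}(\zeta,Z)\ge r/4$ and $\|\zeta-z^*\|\le r$. Thus $G(\zeta)\ge cr$ by (2.8), and $F(\cdot,\zeta)\ge-Cr$ on $K_r$ by (2.7). Claim 3 and (2.3) complete the proof of Claim 4.

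We can now prove (a). By (2.5), $\|z^k-z^*\|\le2e_k$. Claim 4 and (2.6) therefore give the upper bound in (2.2), and geometric convergence when $d=0$. If $d\ge1$, Claim 2 applies with $\Sigma=W$, $D=d$ and $D'=0$. A run which enters $U\cap B(z^*,\rho)$ satisfies (2.2). A run which does not has $E(z^k)\ge r_k^2/16$ once it is in $B(z^*,\rho)$, and from then on
$$r_{k+1}\le qr_k,\qquad q=(1-\kappa/16)^{1/2}. \tag{2.10}$$

For (b), the iteration is $z^{k+1}=Tz^k$, where $T$ is an average of projections onto fixed half-spaces. If a half-space $H$ has unit normal $v$, then
$$P_Hz-P_Hz'=(I-\theta vv^T)(z-z')$$
for some $\theta\in[0,1]$, and we may take $\theta=0$ when $z,z'\in H$. Hence $Tz-Tz'=(I-L)(z-z')$, where
$$L=\frac12\sum_jp_j\theta_jv_jv_j^T+\frac12\int_W\theta_yv_yv_y^T\,d\xi(y).$$
Constraints which hold on all of $\mathbb R^m$ contribute zero to $L$. Since $W$ is bounded, the matrix $\sum_jp_jv_jv_j^T$ is positive definite. Its trace is at most one and $m\ge2$, so its norm is less than one. Consequently,
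$$c\|z-z'\|\le\|Tz-Tz'\|\le\|z-z'\|. \tag{2.11}$$

The initial points satisfying (2.2) form the nonempty open set $\bigcup_kT^{-k}(U\cap B(z^*,\rho))$. Fix a small $\rho'\le\rho$, and let $\mathcal G$ be the set of points of $B(z^*,\rho')$ whose runs are geometric. Let $\Pi$ be the orthogonal projection onto $N_W(z^*)^\perp$.

Take $z,z'\in\mathcal G$, and let $L_k$ be the matrix associated with the pair $T^kz,T^kz'$. By (2.10), both points are within $\rho'q^k$ of $z^*$. If $\rho'$ is small, every constraint $g_j$ violated by either point is active at $z^*$, so that $\Pi v_j=0$. By (2.9),
$$\|\Pi L_k\|\le\xi(K_{C\rho'q^k})\le C(\rho'q^k)^d.$$
Since $T^kz-T^kz'\to0$, we obtain, for small $\rho'$,
$$\|\Pi(z-z')\|=\Big\|\sum_{k\ge0}\Pi L_k(T^kz-T^kz')\Big\|\le\tfrac12\|z-z'\|.$$
Thus $I-\Pi$ is a bi-Lipschitz embedding of $\mathcal G$ into a subspace of dimension $a$. The initial points of all geometric runs form the set $\bigcup_kT^{-k}\mathcal G$. By (2.11), its Hausdorff dimension is at most $a$. Finally, $a<m$ unless $z^*$ is a vertex. $\square$

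For example, ASME solves matching pennies geometrically. Give the first player $d\ge1$ additional strategies, each paying $-2$ against everything. The equilibrium is unchanged, but with the usual affine constraints almost every run now has order $k^{-1/d}$.

Large exponents are typical. In a matrix game with a unique equilibrium, every unused strategy is strictly inferior [2], so $d=a$. Consider a skew-symmetric $N\times N$ payoff matrix with independent standard normal entries above the diagonal. Its optimal strategy is almost surely unique, and its support is uniformly distributed over the subsets of odd cardinality [4]. Hence $d/N\to1$ in probability, and with probability tending to one almost every run satisfies (2.2).

## 3. Rate analysis of the averaged subgradient method on semialgebraic sets

We now allow curved strategy sets, such as balls and sets of density matrices. The notation of Section 2 remains in force.

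**Theorem 2.** *Assume (i) and (ii), and let $W$ be semialgebraic. For almost every game the equilibrium $z^*$ is unique, $a\le d$, and the following holds for every choice of $\varphi$ and of the weights $p_j$.*

*If $d=0$, every run is geometric. If $d\ge1$, put*
$$D=\begin{cases}d,&\text{if }a=d,\\ a+d+2,&\text{if }a<d.\end{cases} \tag{3.1}$$
*Then every run satisfies $\|z^k-z^*\|=O(k^{-1/D})$. Moreover, $\|z^k-z^*\|\asymp k^{-1/D}$ for all initial points in an open set which contains feasible points arbitrarily close to $z^*$.*

**Proof:** The maps $\pi$ and $\nu=I-\pi$ are semialgebraic. Hence, on an open set of full measure, they are $C^2$ and their derivatives have locally constant ranks (see [1]). We apply the Proposition in the Appendix to the complement of this set. For almost every game it gives a unique equilibrium $z^*$ such that $x^*=z^*+u^*$, where $u^*=u(z^*)$, lies in the set. It also shows that, with $Q=\pi'(x^*)$,
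$$I-Q-AQ\text{ is invertible},\qquad G(z)\ge c\|z-z^*\|^2\quad(z\in W). \tag{3.2}$$

Since $\pi$ is the nonexpansive gradient of a convex function, $Q$ is symmetric with spectrum in $[0,1]$. Put
$$X_0=\ker Q,\qquad X_1=\ker(I-Q),\qquad X_2=(X_0\oplus X_1)^\perp,$$
and let $\Pi_0,\Pi_1$ be the orthogonal projections onto $X_0,X_1$. The fibers through $x^*$ are the convex sets
$$\pi^{-1}(z^*)=z^*+N_W(z^*),\qquad \nu^{-1}(u^*)=Y+u^*.$$
By the constant rank theorem, near $x^*$ they are manifolds with tangent spaces $X_0$ and $X_1$, respectively. Therefore $N_W(z^*)$ spans $X_0$ and has $u^*$ in its relative interior. Likewise, $Y$ has affine hull $z^*+X_1$ and has $z^*$ in its relative interior. In particular,
$$\dim X_0=a,\qquad\dim X_1=m-d,\qquad\dim X_2=d-a\ge0.$$
Put $\alpha=(a+d)/2$.

**Claim 5.** For $y\in W$ and $h\in\mathbb R^m$,
$$\|\Pi_0(y-z^*)\|\le C\sigma(y),\qquad\|(I-\Pi_1)(y-z^*)\|^2\le C\sigma(y), \tag{3.3}$$
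$$\sigma(\pi(x^*+h))\le\|h\|^2. \tag{3.4}$$
Moreover, $\operatorname{vol}K_t\asymp t^\alpha$ for small $t$.

The first inequality holds because, for some $\eta>0$, we have $u^*+\eta e\in N_W(z^*)$ for all unit vectors $e\in X_0$. For the second, let $x=x^*+h$ with $h$ small, and expand:
$$0\ge\langle\nu(x),y-\pi x\rangle=-\sigma(y)+\sigma(\pi x)+\langle(I-Q)h,y-z^*\rangle+O(\|h\|^2).$$
The remainder is uniform in $y\in W$. Drop the nonnegative term $\sigma(\pi x)$ and take $h=\eta(I-Q)(y-z^*)$, with $\eta$ a small constant. This gives $\sigma(y)\ge c\|(I-Q)(y-z^*)\|^2$, as required. Inequality (3.4) follows from
$$\sigma(\pi x)\le\langle u^*-\nu(x),z^*-\pi x\rangle$$
and the nonexpansiveness of $\pi$ and $\nu$.

By (3.3), $K_t$ has extent $O(t)$ along $X_0$ and $O(\sqrt t)$ along $X_2$. Thus $\operatorname{vol}K_t\le Ct^\alpha$. Conversely, $K_t$ contains $z^*$, the points $z^*+\eta e$ for $e$ in an orthonormal basis of $X_1$, and the points
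$$\pi(x^*+\sqrt t\,e)=z^*+\sqrt t\,Qe+O(t)$$
for $e$ in an orthonormal basis of $X_2$. These are the vertices of a simplex of dimension $m-a$ and of volume at least $ct^{(d-a)/2}$ in that dimension. The set $K_t$ also contains $z^*+ct(W-z^*)$, and hence a ball of radius $c't$. The Minkowski average of the simplex and the ball lies in $K_t$ and has volume at least $ct^{(d-a)/2+a}=ct^\alpha$. This proves Claim 5.

For $z=z^*+w\in W$, define
$$\varepsilon(z)=\sigma(z)+\|\Pi_1Aw\|+\|w\|^2.$$

**Claim 6.** For $z\in W$ near $z^*$ we have $\Psi(z)\ge c\,\varepsilon(z)^{2+\alpha}$. If $d\ge1$, we also have $\Psi(z)\le C\varepsilon(z)^{2+\alpha}$.

By (2.7) and skew-symmetry,
$$F(y,z)=\sigma(z)-\sigma(y)+\langle Aw,y-z^*\rangle. \tag{3.5}$$
Maximizing over $y\in Y$ gives $G(z)\ge\sigma(z)+c\|\Pi_1Aw\|$. Together with (3.2), this yields $G(z)\ge c\,\varepsilon(z)$.

By (3.3), the last term of (3.5) is at most $C\|\Pi_1Aw\|+C\|w\|\sqrt{\sigma(y)}$ in absolute value. Hence
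$$|F(y,z)+\sigma(y)|\le C\varepsilon(z)+\tfrac12\sigma(y)\qquad(y\in W). \tag{3.6}$$
Claim 3 with $K=K_{\varepsilon(z)}$ now gives the lower bound.

Every zero of $u$ in $W$ is an equilibrium, and $u^*=0$ would imply $d=0$. So, if $d\ge1$, then $\|u\|\ge c$ on $W$. By (3.6), $F(\cdot,z)$ is at most $C\varepsilon(z)$ and is positive only on $K_{2C\varepsilon(z)}$. This gives the upper bound and proves Claim 6.

It remains to compare $\varepsilon(z)$ with $\|w\|$. Consider the subspace
$$S=\{w:\Pi_0w=0,\ \Pi_1Aw=0\}.$$
Its dimension is at least $d-a$, and (3.3) gives
$$\varepsilon(z)\ge c\operatorname{dist}(w,S)+\|w\|^2. \tag{3.7}$$

Suppose that $a=d$, so that $X_2=\{0\}$. If $w\in S$, then $w\in X_1$ and $Aw\in X_0$, whence $(I-Q-AQ)(w+Aw)=0$. By (3.2), $w=0$. Thus $\varepsilon(z)\asymp\|w\|$, and $\alpha=d$. Claim 6, (2.3) and (2.6) give the asserted upper bound, including the case $d=0$. For $d\ge1$, Claim 2 with $\Sigma=W$ and $D'=0$ gives the lower bound.

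Suppose now that $a<d$. Then $S\ne\{0\}$ and $2(2+\alpha)=2+D$. By (3.7) and Claim 6, $\Psi(z)\ge c\|w\|^{2+D}$ on $W$ near $z^*$. The upper bound follows from (2.3) and (2.6).

For small $s\in S$, let $h\perp X_0$ solve $Qh=s$, and put
$$\zeta(s)=\pi(x^*+h)=z^*+s+O(\|s\|^2).$$
Let $\Sigma$ be the set of these points. By (3.4) and the definition of $S$, we have $\varepsilon(\zeta(s))\le C\|s\|^2$. Hence $\Psi(\zeta)\le C\|\zeta-z^*\|^{2+D}$ on $\Sigma$.

Let $U$ be as in Claim 2, and take $z\notin U$ with $r=\|z-z^*\|$ small. The expansion of $\zeta(s)$ shows that $\operatorname{dist}(z-z^*,S)\ge r/5$. Thus either $\operatorname{dist}(z,W)\ge r/10$ or $\operatorname{dist}(\pi z-z^*,S)\ge r/10$. In both cases $E(z)\ge cr^{2+\alpha}$, where the second case uses (3.7), Claim 6 and (2.3). Since $\alpha<D$, Claim 2 applies with $D'=\alpha$.

For both values of $D$, the set $U\cap B(z^*,\rho)$ is the required open set. $\square$

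If the $W_i$ are balls of dimension at least two and all equilibrium strategies lie on the boundary, then in Theorem 2 we have $a=n$, $d=m$ and $D=m+n+2$.

Suppose instead that each $W_i$ is the set of complex $N\times N$ density matrices, regarded in its affine hull, and that $z_i^*$ has rank $s_i$. Then $a=\sum_i(N-s_i)^2$ and $d=\sum_i(N^2-s_i^2)$. For almost every such game, ASME is geometric if all ranks are full, and otherwise
$$D=2+2N\sum_i(N-s_i).$$

## 4. Other integration rules for ASME

Theorems 1 and 2 show that changing $\varphi$ does not change the exponent. We now let step $k+1$ of (2.1) use an arbitrary probability measure $\xi_k$ on $W$. This covers singular weights as well as normalized Riemann sums, positive cubature rules and Monte Carlo samples with nodes in $W$. The number of nodes is unrestricted.

Let $\xi_*$ be the distribution of $\pi(X)$, where $X$ is a standard Gaussian vector in $\mathbb R^m$. This measure depends only on $W$.

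**Theorem 3.** *Assume (i) and (ii), and put $D_*=m-n+2$.*

(a) *Let $\xi_k=\xi_*$ for all $k$. For almost every game, every run converges to the unique equilibrium with error $O(k^{-1/D_*})$. If $W$ is a polytope, every run in every game converges geometrically to an equilibrium.*

(b) *Let the $W_i$ be Euclidean unit balls with $m_i\ge2$. Fix $A$ and any sequence $(\xi_k)$. For almost every $b$ such that $\|b_i\|>\sum_l\|A_{il}\|$ for all $i$, the equilibrium $z^*$ is unique and*
$$\limsup_{k\to\infty}\ k^{1/D_*}\sup_{z^0\in W}\|z^k-z^*\|>0.$$

**Proof:** (a) Fix $z\in W$ and put $R=\|z-\pi(z+u(z))\|$. For each player, let $v_i$ be a unit vector in the $i$-th block pointing in the direction of $u_i(z)$, chosen arbitrarily if $u_i(z)=0$.

By (5.1) in the Appendix, $F(\pi x,z)\ge3R^2/8$ for $x\in B(z+u(z),R/4)$. The projection $\pi$ acts blockwise and is monotone in each block. Therefore adding $\sum_i\lambda_iv_i$ to $x$, with $0\le\lambda_i\le1$, cannot decrease
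$$F(\pi x,z)=\sum_i\langle u_i(z),(\pi x)_i-z_i\rangle.$$
The same lower bound thus holds on the orthogonal product of a unit $n$-cube and an $(m-n)$-dimensional ball of radius $R/4$. This set lies in a bounded region independent of $z$, so its Gaussian measure is at least $cR^{m-n}$.

It follows that $\Psi(z)\ge cR^{2+D_*}$. For almost every game, the Proposition gives $R\ge c\|z-z^*\|$ on $W$. Now (2.3), (2.5) and (2.6) prove the first assertion.

If $W$ is a polytope, every vertex is an atom of $\xi_*$. By (2.8), $\Psi\ge cG^2\ge c'\operatorname{dist}(\cdot,Z)^2$ on $W$. The same argument applies with $D=0$.

(b) No block of $u$ vanishes on $W$. Hence an equilibrium satisfies $z_i^*=u_i^*/\|u_i^*\|$ and lies on the product $\mathcal S$ of the unit spheres. For $y\in W$,
$$\sigma(y)\ge\frac12\sum_i\|u_i^*\|\,\|y_i-z_i^*\|^2,$$
with equality on $\mathcal S$. Any equilibrium $y$ has $\sigma(y)=F(z^*,y)\le0$, which proves uniqueness.

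Take $\zeta\in\mathcal S$ with $\|\zeta-z^*\|=t$. The identity (3.5) gives
$$F(y,\zeta)\le Ct^2-c\|y-z^*\|^2\qquad(y\in W).$$
Start the run at $z^0=\zeta$, and put $\bar\xi_k=k^{-1}\sum_{l<k}\xi_l$. Summing (2.4), we obtain
$$\|z^k-\zeta\|^2\le Ckt^4\,\bar\xi_k(B(z^*,Ct)). \tag{4.1}$$

Let $t_k=k^{-1/D_*}$, and let $\omega$ be the surface measure on $\mathcal S$, which has dimension $m-n$. By Fubini's theorem,
$$\int_{\mathcal S}\bar\xi_k(B(z,t_k))\,d\omega(z)\le Ct_k^{m-n}.$$
Fatou's lemma shows that, for $\omega$-almost every $z$,
$$\liminf_{k\to\infty}\ t_k^{n-m}\,\bar\xi_k(B(z,t_k))<\infty. \tag{4.2}$$
The game is recovered from $z^*$ and the numbers $\lambda_i=\|u_i^*\|$ through $b=(\lambda_iz_i^*)_i-Az^*$. This formula defines a smooth map on the $m$-dimensional manifold $\mathcal S\times(0,\infty)^n$, so it sends null sets to null sets. Hence (4.2) holds at $z=z^*$ for almost every $b$ under consideration.

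Take $t=\eta t_k$, with $\eta>0$ small and fixed. For infinitely many $k$, (4.1) and (4.2) give
$$\|z^k-\zeta\|^2\le Ckt^4t_k^{m-n}=C\eta^2t^2\le t^2/4.$$
For these $k$ we have $\|z^k-z^*\|\ge\eta t_k/2$. $\square$

We close with three observations.

(i) For two players on balls, in the games of Theorem 3(b), the best integration rule improves the worst-case order only from $k^{-1/(m+4)}$ to $k^{-1/m}$. On polytopes, by contrast, the proof of (a) shows that any fixed rule giving positive weight to every vertex is geometric. Exact integration against a continuous positive density can therefore be much slower than a crude cubature.

(ii) The integer $d$ also determines the sensitivity to integration errors. Under the hypotheses of Theorem 1(b), consider the sequences satisfying $\|z^{k+1}-Tz^k\|\le\tau$. For small $\tau>0$, the supremum over these sequences satisfies
$$\sup\ \limsup_{k\to\infty}\|z^k-z^*\|\asymp\tau^{1/(d+1)}. \tag{4.3}$$

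To prove the upper bound, note that $\sqrt E$ is convex and vanishes at $z^*$. Claim 4 thus gives $E(z)\ge c\min\{r^{2+d},r^2\}$ everywhere. By Hoffman's theorem, (2.4) holds with one $\kappa$ on all of $\mathbb R^m$. Hence
$$r_{k+1}\le r_k-c\min\{r_k^{1+d},r_k\}+\tau.$$
The distance decreases by at least $\tau$ whenever it exceeds $C\tau^{1/(d+1)}$, and it never increases by more than $\tau$. For the lower bound, (2.9) gives $\|Tz-z\|\le C\|z-z^*\|^{1+d}$ on $W$. Every feasible point within $c\tau^{1/(d+1)}$ of $z^*$ therefore yields an admissible constant sequence. This answers, for ASME in these games, the analogue of the stability question in [5, Section 4(v)].

(iii) The lower bound in Theorem 2 is proved on an open set of initial points, and we do not know when it holds almost everywhere. In Theorem 3(b), the unfavorable initial point may depend on $k$, and measures adapted to $b$ or to the current iterate are not covered. Our upper bounds require pairwise bilinear payoffs. The lower bounds restrict any rate that could be stated for the whole class of games in [5].

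## 5. Appendix: Regularity of the equilibrium in almost every game

Here $W$ is any set satisfying (i). For $z\in W$, put
$$x(z)=z+u(z),\qquad R(z)=\|z-\pi(x(z))\|.$$
The equilibria are exactly the zeros of $R$. We have
$$F(\pi x,z)\ge\tfrac38R(z)^2\qquad\text{whenever }\|x-x(z)\|\le\tfrac14R(z). \tag{5.1}$$
Indeed, $y=\pi x$ satisfies $\|y-z\|\ge3R(z)/4$ and $\langle x-z,y-z\rangle\ge\|y-z\|^2$. Therefore
$$F(y,z)=\langle x(z)-z,y-z\rangle\ge\|y-z\|\big(\|y-z\|-\tfrac14R(z)\big)\ge\tfrac38R(z)^2.$$

**Proposition.** *Fix $W$, $A$ and a Lebesgue null set $\mathcal N\subset\mathbb R^m$. For almost every $b$, the game has a unique equilibrium $z^*$, the point $x^*=x(z^*)$ lies outside $\mathcal N$, and $\pi$ has a derivative $Q$ at $x^*$ with $I-Q-AQ$ invertible. Moreover,*
$$R(z)\ge c\|z-z^*\|,\qquad G(z)\ge c\|z-z^*\|^2\qquad(z\in W).$$

**Proof:** Define $\beta(x)=x-\pi x-A\pi x$. Direct calculation gives
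$$\beta(x(z))-b=(I+A)\big(z-\pi(x(z))\big). \tag{5.2}$$
The matrix $I+A$ is invertible because $A$ is skew-symmetric.

The map $\beta$ is Lipschitz and does not depend on $b$. It sends null sets to null sets, and $\pi$ is differentiable almost everywhere by Rademacher's theorem. By the area formula, the points at which $\beta'$ exists and is singular have a null image (see [8] for these facts). Hence, for almost every $b$, each point of $\beta^{-1}(b)$ lies outside $\mathcal N$ and is a point of differentiability of $\pi$ at which $\beta'=I-\pi'-A\pi'$ is invertible.

Fix such a $b$ and an equilibrium $z^*$. By (5.2), $\beta(x^*)=b$. Since $x(z)-x^*=(I+A)(z-z^*)$, the invertibility of $\beta'(x^*)$ and (5.2) give $R(z)\ge c\|z-z^*\|$ near $z^*$. Thus $z^*$ is isolated in the convex set $Z$, and so it is unique. Continuity and compactness extend the bound on $R$ to all of $W$. The bound on $G$ follows from (5.1). $\square$
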